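# EFFICIENT POINTWISE REGRESSION ESTIMATION FOR TRANSFORMED RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian random walk is observed through an unknown increasing transformation, and the conditional mean of the observed series is to be estimated at a point. For Box-Cox transformations of exponent $\alpha\le 1$, design-adaptive smoothing has rate $T^{\alpha/(4\alpha+2)}$. We show that the optimal rate in the transformation model is $T^{1/4}$ for every continuous transformation of at most exponential growth, however irregular. The exact local minimax risk is computed, and is attained by an estimator with no bandwidth. The exact asymptotic minimax risk for the inverse transformation over the whole sample is also obtained. Although the walk spreads over a range of order $\sqrt T$, the optimal error at a given date is bounded in probability, and the optimal uniform error is asymptotically $\sqrt{(\ln T)/8}$ times the supremum of a two-sided Brownian motion in absolute value.

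*AMS subject classifications.* Primary 62M10; Secondary 62G08, 62G20, 60J55.

*Key words and phrases.* Null recurrence, Transformation model, Semiparametric efficiency, Random rate, Local time.

## 1. Introduction

Kernel estimation of the conditional mean $m(x)=\mathbb E[X_t|X_{t-1}=x]$ of a null recurrent series was developed by Karlsen and Tjøstheim (2001). Guerre (2004) balanced bias and variance on the observed design, and obtained a random rate which is minimax over recurrent Markov processes with a Lipschitz $m$. Delattre and Gaïffas (2011) added adaptation to smoothness. The leading nonstationary example in Guerre (2004) is a transformed Gaussian random walk $X_t=H(Y_t)$. For $H(y)=\theta\,\mathrm{sgn}(y)|y|^\alpha$ with $\alpha\le1$, the random rate at $x=0$ has order $T^{\alpha/(4\alpha+2)}$.

That rate is minimax over Lipschitz perturbations of $m$, which are in general no longer transformed random walks. This leaves open how well $m(x)$ can be estimated in the nonparametric family from which the example is taken, where $H$ is entirely unknown. Three answers are given here.

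First, the rate is $T^{1/4}$ whatever the local regularity of $H$. The corresponding random rate is the square root of the number of crossings of the level $x$, and it yields a standard normal limit. Second, our estimator attains the local asymptotic minimax bound, constant included. Third, the asymptotic minimax risk for $H^{-1}$ is found exactly, both at the last observation and uniformly over the sample.

The closest efficiency theory is that of Chen, Wu and Yi (2009) for copula-based Markov models. It requires a stationary distribution, which does not exist here. Chen, Xiao and Wang (2020) allow for nonstationarity, but remove it with a parametric filter. Granger and Hallman (1991) and Breitung and Gouriéroux (1997) used ranks to test for a transformed unit root. Our estimator follows the rank likelihood idea of conditioning latent Gaussian variables on their order, as in Hoff (2007). The matrix $Q$ below appears in the study of ordinal pattern probabilities by Denoncourt (2019), who builds on work of Elizalde and Martinez. The unconditional laws of the gaps of a random walk are studied in Schehr and Majumdar (2012) and Pitman and Tang (2020). None of these works gives the limit laws or the bounds obtained here.

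Section 2 describes the estimator, Section 3 states the results and Section 4 treats examples. Appendix A proves the theorems, and Appendix B proves a reduction to ranks.

## 2. Scores and crossings: an overview

The observations are
$$X_t=H(Y_t),\qquad Y_t=Y_{t-1}+g_t,\qquad Y_0=0,\qquad t\le T,\tag{2.1}$$
where the $g_t$ are i.i.d. $\mathcal N(0,1)$, with density $\varphi$ and distribution function $\Phi$. An unknown innovation variance, or an independent random starting point, can be absorbed in $H$. With $G=H^{-1}$,
$$m(x)=\int v\;d_v\Phi\big(G(v)-G(x)\big).$$

For increasing $H$, the ranks $r_t\in\{0,\dots,T\}$ of the $X_t$ are those of the $Y_t$. Let $Y_{(0)}<\dots<Y_{(T)}$ be the order statistics, and call $I_k=(Y_{(k-1)},Y_{(k)})$ the $k$th *gap*, of length $d_k$. The open interval $S_t$ between $Y_{t-1}$ and $Y_t$ is the $t$th *step*. The number $Q_{jk}$ of steps containing both $I_j$ and $I_k$ can be read from the ranks.

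Given the ranks, $(g_t)$ is an invertible linear function of $d=(d_k)$, and $\sum g_t^2=d'Qd$. Hence the conditional density of $d$ is proportional to
$$\exp(-d'Qd/2),\qquad d\in(0,\infty)^T.\tag{2.2}$$
The *scores*
$$\widehat Y_t=\mathbb E[Y_t\,|\,r_0,\dots,r_T]$$
are therefore obtained from the mean of a known truncated normal distribution. They are the random walk counterpart of the classical normal scores.

Set $\widehat G(v)=\max\{\widehat Y_t:X_t\le v\}$ for $\min X_t\le v<\max X_t$, with $\widehat G=-\infty$ to the left of this interval and $+\infty$ to the right. The estimator is
$$\widehat m_T(x)=\int v\;d_v\Phi\big(\widehat G(v)-\widehat G(x)\big),\tag{2.3}$$
a weighted mean of the observations, with $\widehat m_T(x)=x$ if $\widehat G(x)$ is infinite. Its random rate is the square root of
$$\Lambda_T(x)=\sqrt{\pi/2}\;\#\{t\le T:(X_{t-1}-x)(X_t-x)<0\}.$$

The variance involves the kernel
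$$\kappa(y)=\mathbb E(|g_1|-|y|)^+,\qquad \kappa(0)=\sqrt{2/\pi},\qquad \int e^{i\xi y}\kappa(y)dy=\frac{2-2e^{-\xi^2/2}}{\xi^2}\in(0,1].$$
Informally, stretching the latent axis at the local rate $\gamma(y)$ changes the density of the sample points and the lengths of the steps. Per unit of local time, these two effects carry the informations $\int\gamma^2$ and $\int\gamma\,(\kappa*\gamma)$. Inverting their sum leads to
$$\sigma^2(x;G)=\frac1{2\pi}\int\frac{\left|\int\big(e^{i\xi(G(v)-G(x))}-1\big)\varphi\big(G(v)-G(x)\big)dv\right|^2}{\xi^2+2-2e^{-\xi^2/2}}\,d\xi,\tag{2.4}$$
where the inner integral is over the set where $G$ is defined and finite.

## 3. Assumptions and main results

### 3.1. Assumptions

**ASSUMPTION H.** *$H$ is continuous and strictly increasing, with $|H(y)|\le Ce^{C|y|}$ for some $C$. The point $x$ is in $H(\mathbb R)$.*

**ASSUMPTION W.** *The loss $w:\mathbb R^+\to\mathbb R^+$ is bounded, Lipschitz and nondecreasing, with $w(0)=0$.*

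Let $\mathcal H$ be the class of transformations in Assumption H. Let $\mathcal V(H;\epsilon)$ be the set of the $H\circ\tau$, where $\tau$ is an increasing $C^\infty$ diffeomorphism of $\mathbb R$ with $\tau(0)=0$ and $\sup_y(|\tau(y)-y|+|\tau'(y)-1|)\le\epsilon$.

Below, $W$ is a standard Brownian motion and $\lambda(\cdot)$ is its local time at time 1. The process $\beta$ is a two-sided standard Brownian motion and $N$ is standard normal, with $W,\beta,N$ independent.

### 3.2. Main results

**THEOREM 1.** *Under Assumption H,*
$$\Big(T^{-1/2}\Lambda_T(x),\ \Lambda_T^{1/2}(x)\big(\widehat m_T(x)-m(x)\big)\Big)\xrightarrow{d}\big(\lambda(0),\ \sigma(x;G)N\big),$$
*and $\sigma(x;\widehat G)\to\sigma(x;G)>0$ in probability. The same limits hold if the data are generated by $H_T\in\mathcal V(H;\epsilon_T)$ with $\epsilon_T\to0$, $m$ being then the regression function under $H_T$.*

Thus $\widehat m_T(x)$ converges at the rate $T^{1/4}$, and $\widehat m_T(x)\pm1.96\,\sigma(x;\widehat G)/\Lambda_T^{1/2}(x)$ is an asymptotic 95% confidence interval. The next result shows that neither the rate nor the constant can be improved.

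**THEOREM 2.** *Under Assumptions H and W, set $\mathcal R=\mathbb E\,w\big(\sigma(x;G)|N|/\sqrt{\lambda(0)}\big)$. For every $\epsilon>0$,*
$$\liminf_{T\to\infty}\ \inf_{\widetilde m}\ \sup_{\mathcal V(H;\epsilon)}\mathbb E\,w\big(T^{1/4}|\widetilde m-m(x)|\big)\ge\mathcal R,$$
*where the infimum is over all functions of $X_0,\dots,X_T$. Moreover*
$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \sup_{\mathcal V(H;\epsilon)}\mathbb E\,w\big(T^{1/4}|\widehat m_T(x)-m(x)|\big)=\mathcal R.$$

These two theorems only involve $G$ at a bounded distance from the origin of the latent axis. We now turn to the values $Y_t=G(X_t)$ over the whole sample. Define
$$A(z)=\frac12\int_0^z\frac{du}{\lambda(u)},\qquad \min_{[0,1]}W<z<\max_{[0,1]}W.$$

**THEOREM 3.** *For any strictly increasing $H$:*

*i. Jointly with the convergence of $T^{-1/2}Y_{[T\cdot]}$ to $W$, the finite-dimensional distributions of $\{Y_{[sT]}-\widehat Y_{[sT]},\,0<s\le1\}$ converge to those of $\{\beta(A(W(s))),\,0<s\le 1\}$.*

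*ii. $\mathbb E\max_t|Y_t-\widehat Y_t|^2\le C\ln T$ for all $T\ge2$, with $C$ absolute, and*
$$\sqrt{\frac8{\ln T}}\ \max_{0\le t\le T}|Y_t-\widehat Y_t|\xrightarrow{d}\sup_{|s|\le1}|\beta(s)|.$$

The logarithm comes from the two extremes of the path, where $A$ diverges. The scores use only the ranks. The following proposition shows that this costs nothing in the minimax sense, at any sample size.

**PROPOSITION 1.** *Let $\Psi$ be bounded and Lipschitz on $\mathbb R^{T+1}$, and $Y=(Y_0,\dots,Y_T)$. The infimum of $\sup_{H\in\mathcal H}\mathbb E\Psi(\widetilde Y-Y)$ over all functions $\widetilde Y$ of $X_0,\dots,X_T$ equals its infimum over functions of the ranks.*

**THEOREM 4.** *Under Assumption W, with infima over all functions of $X_0,\dots,X_T$,*
$$\lim_{T\to\infty}\inf_{\widetilde Y}\sup_{H\in\mathcal H}\mathbb E\,w\big(|\widetilde Y_T-Y_T|\big)=\mathbb E\,w\big(|\beta(A(W(1)))|\big),$$
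$$\lim_{T\to\infty}\inf_{\widetilde Y}\sup_{H\in\mathcal H}\mathbb E\,w\Big(\sqrt{\tfrac8{\ln T}}\max_t|\widetilde Y_t-Y_t|\Big)=\mathbb E\,w\Big(\sup_{|s|\le1}|\beta(s)|\Big).$$
*The scores attain both limits.*

## 4. Examples

**EXAMPLE 1: BOX-COX TRANSFORMATIONS.** For $H(y)=\theta\,\mathrm{sgn}(y)|y|^\alpha$ and $x=0$, the rate is $T^{1/4}$ for every $\alpha>0$, and
$$\sigma^2(0;G)=\frac{2\alpha^2\theta^2}{\pi}\int_{\mathbb R}\frac{\left(\int_0^\infty(1-\cos\xi y)\,y^{\alpha-1}\varphi(y)dy\right)^2}{\xi^2+2-2e^{-\xi^2/2}}\,d\xi.$$
In Guerre (2004), the order $T^{1/4}$ is only approached as $\alpha\to\infty$, and the rate becomes arbitrarily slow as $\alpha\to0$. The difference arises because the number of visits to a small interval around $x$ depends on $H$, whereas the number of crossings is invariant. For the untransformed walk, the rate improves from $T^{1/6}$ to $T^{1/4}$.

**EXAMPLE 2: IRREGULAR TRANSFORMATIONS.** We have $m=(H*\varphi)\circ G$, where $H*\varphi$ is smooth with a positive derivative. Hence $m$ has the same local modulus of continuity as $G$, up to constants. Theorem 1 thus covers regression functions which satisfy no Hölder condition at $x$, and singular invariant measures. Conversely, Theorem 2 shows that infinite differentiability of $H$ brings no improvement in rate.

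The known Gaussian shape of the innovations is used throughout, and no claim is made for other innovation laws. The results concern the exact scores. The error of a Monte Carlo evaluation from (2.2) is not analyzed.

## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Additional notations and conventions

All statements concern distributions, so we fix $W$ and take $Y_t=B(t)$ with $B(t)=\sqrt T\,W(t/T)$. The local time of $B$ at time $T$ is $\ell(y)=\sqrt T\lambda(y/\sqrt T)$.

The symbols $\mathbb P^*,\mathbb E^*,\mathrm{Var}^*$ are conditional on the ranks. A *rank statistic* is a function of the ranks, and a *run* is a set of consecutive gap indices. Put
$$\widehat y_k=\mathbb E^*Y_{(k)},\qquad\widehat d_k=\mathbb E^*d_k,\qquad\delta_k=d_k-\widehat d_k,$$
$$Q(y,v)=\#\{t\le T:y,v\in S_t\},\qquad L(y)=\int Q(y,v)dv,\qquad\Lambda(y)=\frac{Q(y,y)}{\kappa(0)}.$$
On $I_k$, $L(y)$ equals $L_k=(Qd)_k$, and $\Lambda(y)$ equals a rank statistic $\Lambda_k$.

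A vector $(c_k)$ is identified with the step function equal to $c_k$ on $I_k$ and to 0 elsewhere. For a run $J$, $\int_J$ is the integral over its gaps. The norm $\|\cdot\|$ is that of $L^2(\mathbb R)$, and $1_u=\mathbb I_{(0,u)}-\mathbb I_{(u,0)}$. Constants $C$ may change between lines, and "w.h.p." means with probability tending to 1.

### A.2. Intermediate results

We start with the conditional law (2.2).

**LEMMA A.1.** *Let $F$ be a nonzero polynomial in $d$ of degree at most 4, whose coefficients are rank statistics. With absolute constants:*

*i. $\mathrm{Var}^*F\le4\,\mathbb E^*\sum_kd_k^2(\partial_kF)^2$.*

*ii. $\mathbb E^*F^4\le C(\mathbb E^*|F|)^4$ and $\mathbb P^*(|F|\le\epsilon\,\mathbb E^*|F|)\le C\epsilon^{1/4}$. Consequently,*
$$\mathbb P(\mathbb E^*|F|>Cz)\le2\,\mathbb P(|F|>z)\quad\text{for all }z>0.\tag{A.1}$$

*iii. If the run $J$ is a rank statistic, then $\mathbb E^*\max_{J'}|\sum_{J'}\delta_k|^4\le C(\sum_J\widehat d_k^{\,2})^2$, the maximum being over runs $J'\subset J$.*

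*iv. $\mathbb P^*(d_kL_k>z)\le e^{-z/2}$ and $\mathbb E^*[d_k^2\,\mathbb I(d_k>1)]\le C\,\mathbb P^*(d_k>1)$.*

**Proof.** (i) Theorem 1.1 of Klartag (2013) gives this inequality for any density $e^{-V}$ on the orthant such that $V(s_1^2,\dots,s_T^2)$ is convex. Here that function is $\frac12\sum_t(\sum_{I_k\subset S_t}s_k^2)^2$, which is convex.

(ii) The first two bounds hold for polynomials of degree at most 4 under any log-concave law (Carbery and Wright, 2001, Theorems 7 and 8). For $C$ large, the second gives $\mathbb P^*(|F|>z)\ge1/2$ whenever $\mathbb E^*|F|>Cz$, hence (A.1).

(iii) By (i) and (ii), $\mathbb E^*|\sum_{J'}\delta_k|^4\le C(\sum_{J'}\widehat d_k^{\,2})^2$ for each run $J'$. A moment bound by a power greater than 1 of an additive function of $J'$ extends to the maximum (Móricz, 1976, Theorem 1).

(iv) Given the ranks and the other gaps, $d_k$ has density proportional to $e^{-V(s)}$, where $V(s)=bs+Q_{kk}s^2/2$, $b\ge0$ and $Q_{kk}\ge1$. As $V$ is superadditive, the conditional probability of $d_k>s+s'$ given $d_k>s'$ is at most $e^{-V(s)}$. Take $s'=0$ and use $d_kL_k\le2V(d_k)$ for the first bound. Take $s'=1$ for the second. □

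By (A.1), such a polynomial is $o_{\mathbb P}(1)$ in conditional mean as soon as it is $o_{\mathbb P}(1)$. The next lemma combines this with an integration by parts, in the manner of Stein's method and of Johansson (1998) for random matrices.

**LEMMA A.2.** *Let the vectors $a$ and $c$ be rank statistics, and set*
$$\rho(y)=c(y)-a(y)L(y)-\int Q(y,v)a(v)dv,\qquad V_T=\sum_ka_kc_kd_k.$$
*If $\sum d_k^2\rho_k^2=o_{\mathbb P}(1)$, $\sum a_k^2c_k^2d_k^2=o_{\mathbb P}(1)$ and $V_T=O_{\mathbb P}(1)$, then $\mathbb E^*e^{ic'\delta}=e^{-V_T/2}+o_{\mathbb P}(1)$.*

**Proof.** Let $U=\sum a_k(d_kL_k-1)$. For $F$ bounded with bounded derivatives, integration by parts in (2.2) gives
$$\mathbb E^*[UF]=\mathbb E^*\sum_ka_kd_k\,\partial_kF,$$
the factor $d_k$ removing the boundary term. In particular $\mathbb E^*U=0$. Since $\partial_k(c'\delta-U)=\rho_k$, Lemma A.1-(i) and (A.1) show that $\mathbb E^*(c'\delta-U)^2$ and $\mathrm{Var}^*V_T$ are $o_{\mathbb P}(1)$. Hence $\chi(s)=\mathbb E^*e^{isc'\delta}$ satisfies, uniformly on $[0,1]$,
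$$\chi'(s)=i\,\mathbb E^*[Ue^{isc'\delta}]+o_{\mathbb P}(1)=-s\,\mathbb E^*[V_Te^{isc'\delta}]+o_{\mathbb P}(1)=-s(\mathbb E^*V_T)\chi(s)+o_{\mathbb P}(1).$$
Integrate this equation, using $\mathbb E^*V_T=V_T+o_{\mathbb P}(1)=O_{\mathbb P}(1)$. □

Approximations of local time by crossings are classical, see Borodin (1986). We need a version which stays informative where $\ell$ is small. As in Guerre (2004), the tool is the process on a set.

**LEMMA A.3.** *W.h.p., $|Q(y,v)-\kappa(y-v)\ell(y)|\le(\ln T)^5\sqrt{1+\ell(y)}$ for all $y,v$.*

**Proof.** Fix $y,v$. The segments $\omega_t=(B(t-1+s))_{0\le s\le1}$ form a Harris recurrent chain. Its invariant measure $\mu$ is Wiener measure with a Lebesgue starting point. Let $\mathcal D$ be the set of paths hitting $y$. Its mass $\mu_0$ is the expected range of $W$ on $[0,1]$. The chain of the successive segments in $\mathcal D$ has invariant law $\mu(\cdot\cap\mathcal D)/\mu_0$ (Meyn and Tweedie, 1993, Section 10.4).

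This chain satisfies a two-step Doeblin condition with an absolute constant. Indeed, from a point $z\neq y$, the hitting time $\tau$ of $y$ is distributed as $(z-y)^2/N^2$. Given $\tau$, the next segment in $\mathcal D$ ends at an $\mathcal N(y,\lceil\tau\rceil-\tau)$ point. The probability that $\lceil\tau\rceil-\tau\ge1/2$ is continuous and positive in $|z-y|$, with limits 1 at 0 and $1/2$ at infinity. So this endpoint has a density bounded below on $[y-1,y+1]$, uniformly in $z$, including $z=y$. The following segment in $\mathcal D$ depends on the past only through that endpoint.

Under this condition, the Hoeffding inequality of Glynn and Ormoneit (2002) applies. It shows that the sum of $n$ successive values of a bounded $f$ differs from $n$ times its invariant mean by more than $z\sqrt n\sup|f|$ with probability at most $Ce^{-z^2/C}$. Use it with $z=\ln T$, for all $n\le T$ and two functions:

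- the indicator that $y$ and $v$ lie between the endpoints of the segment, whose $\mu$-integral is $\kappa(y-v)$;
- the local time of the segment at $y$, truncated at $\ln T$.

The untruncated local time has $\mu$-integral 1, and on $\mathcal D$ it is stochastically smaller than $|N|$. Let $n$ count the $t\le T$ with $\omega_t\in\mathcal D$. Outside an event of probability $CTe^{-(\ln T)^2/C}$,
$$|Q(y,v)-\kappa(y-v)n/\mu_0|\le\sqrt n\ln T,\qquad|\ell(y)-n/\mu_0|\le\sqrt n(\ln T)^2+1.$$
The second bound gives $\sqrt n\le C((\ln T)^2+\sqrt{\ell(y)})$. This yields the claim at $(y,v)$, with $C(\ln T)^4$ in place of $(\ln T)^5$.

Take a union bound over a grid of mesh $T^{-4}$ in $[-T,T]^2$. W.h.p. all gaps exceed $2T^{-4}$, $\sup\ell\le T$ and $\sup_{t\le T}|B(t)|\le T/2$. As $\lambda$ is Hölder of order $1/3$, w.h.p. $\ell$ varies by at most 1 over a distance $T^{-4}$. Moving $(y,v)$ to the nearest grid point then changes $Q$ by at most 4, and $\kappa(y-v)\ell(y)$ by at most $C$. Outside the square, $Q=0$ and $\kappa(y-v)\ell(y)\le T\kappa(T/2)$. □

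**LEMMA A.4.** *Fix $\eta\in(0,1/2)$ and set $\varepsilon_T=T^{-\eta/3}$. The following hold w.h.p.*

*i. $Q(y,v)=0$ for $|y-v|>\ln T$, and $|\sqrt{1+\Lambda(y)}-\sqrt{1+\ell(y)}|\le C(\ln T)^5$ for all $y$.*

*ii. If $\Lambda(z)\ge T^\eta$ and $|y-z|\le(\ln T)^2$, then $d(y)\le5\ln T/\Lambda(z)$ and*
$$|\ell(y)-\Lambda(z)|+|\Lambda(y)-\Lambda(z)|+\int|Q(y,v)-\Lambda(z)\kappa(y-v)|dv\le\varepsilon_T\Lambda(z).$$
*In particular $|L(y)-\Lambda(z)|\le\varepsilon_T\Lambda(z)$.*

*iii. $\widehat d_k\le C/\Lambda_k$ whenever $\Lambda_k\ge T^\eta$, with $C$ absolute.*

**Proof.** (i) follows from $\max|g_t|\le\ln T$ and from Lemma A.3 with $v=y$.

Since $Q$ is symmetric, Lemma A.3 also gives $|\sqrt{1+\ell(y)}-\sqrt{1+\ell(v)}|\le(\ln T)^5/\kappa(1)$ for $|y-v|\le1$. Chaining unit steps and using (i) shows that the relative errors in (ii) are $O((\ln T)^7T^{-\eta/2})$. The bound on $d(y)$ follows, because $\max_kd_kL_k\le4\ln T$ w.h.p. by Lemma A.1-(iv).

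W.h.p., the event in (ii) has conditional probability at least $3/4$. Then, for each $k$ with $\Lambda_k\ge T^\eta$, Lemma A.1-(iv) gives $\mathbb P^*(d_k\le4/\Lambda_k)\ge3/4-e^{-1}$. Lemma A.1-(ii) with $F=d_k$ yields (iii). □

The next lemma controls the gaps where crossings are few.

**LEMMA A.5.** *For $0<\epsilon\le1$, $\ \mathbb E\sum_kd_k^2\,\mathbb I(d_k>\epsilon)\le C(1+\ln(1/\epsilon))$.*

**Proof.** Let $\tau$ be the entrance time of the walk in $(0,\epsilon]$. Put $s_0=0$ and $t_j=\lceil s_{j-1}\rceil+1$, and let $s_j$ be the first zero of $B$ after $t_j$. Given the past at $s_{j-1}$, $Y_{t_j}$ is centered normal with variance in $[1,2]$. So it falls in $(0,\epsilon]$ with probability at least $\epsilon/C$, and $\min(s_j-s_{j-1},n)$ has conditional mean at most $C\sqrt n$. Summing up to the first success gives $\mathbb E\min(\tau,n)\le C\sqrt n/\epsilon$. Hence $\mathbb P(\tau>n)\le C/(\epsilon\sqrt{n+1})$.

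If the gap above $Y_t$ exceeds $\epsilon$, the independent forward and backward walks from time $t$ both avoid $(Y_t,Y_t+\epsilon]$. Thus $n(\epsilon)=\#\{k:d_k>\epsilon\}$ satisfies
$$\mathbb E\,n(\epsilon)\le\frac C{\epsilon^2}\sum_{t=0}^T\frac1{\sqrt{(t+1)(T-t+1)}}\le\frac C{\epsilon^2}.$$
Now $\sum_k\min(d_k,1)^2\,\mathbb I(d_k>\epsilon)=\epsilon^2n(\epsilon)+\int_\epsilon^12s\,n(s)ds$. By Lemma A.1-(iv), the gaps longer than 1 add at most $C\,\mathbb E\,n(1)$ in mean. □

We can now describe the error near the origin. Let $\{Z(f),f\in L^2\}$ be the centered linear Gaussian process with variance
$$\sigma^2(f)=\langle f,(\mathrm{Id}+\kappa*)^{-1}f\rangle\le\|f\|^2,$$
and write $Z(u)=Z(1_u)$. Set $\Gamma=\widehat G\circ H$, which does not depend on $H$. Let $\Lambda_*=\Lambda(0)$, which is a rank statistic, and $E_T(y)=\Lambda_*^{1/2}(y-\Gamma(y))$.

**LEMMA A.6.** *$(\Lambda_*/\sqrt T,E_T)$ converges in distribution to $(\lambda(0),Z)$, locally uniformly in $y$, with $Z$ independent of $\lambda(0)$. Moreover $\sup_{|y|\le T^{1/3}}|E_T(y)|/(1+|y|)=O_{\mathbb P}(1)$.*

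**Proof.** *Step 1. Tightness.* By Lemma A.4-(i), $\Lambda(y)/\sqrt T\to\lambda(0)>0$ in probability, uniformly over $|y|\le T^{0.4}$. Take $\eta=0.45$. Let $K$ be the maximal run containing $r_0$ on which $\Lambda_k\ge\Lambda_*/2$. W.h.p. its gaps cover $[-T^{0.4},T^{0.4}]$, up to their endpoints, and satisfy
$$d_k\le10\ln T/\Lambda_*,\qquad\widehat d_k\le C/\Lambda_*.$$
Reset $K=\emptyset$ if the second bound fails or $\Lambda_*=0$. Then $K$ is still a rank statistic.

For $f\in L^2$, let $f_k$ be the mean of $f$ over $(\widehat y_{k-1},\widehat y_k)$ if $k\in K$, and 0 otherwise. Define $Z_T(f)=\Lambda_*^{1/2}\sum f_k\delta_k$. Lemma A.1 gives
$$\Lambda_*\mathbb E^*\sum_kf_k^2d_k^2\le C\|f\|^2,\qquad\mathbb E^*Z_T^4(f)\le C\|f\|^4.\tag{A.2}$$
The continuous process $Z_T(u)=Z_T(1_u)$ thus satisfies $\mathbb E|Z_T(u)-Z_T(u')|^4\le C|u-u'|^2$. By Kolmogorov's criterion it is tight, and $\mathbb E\sup_{|u|\le R}Z_T^4(u)\le CR^2$. Summing over dyadic $R$ gives $\sup_u|Z_T(u)|/(1+|u|)=O_{\mathbb P}(1)$.

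At the endpoints of the gaps in $K$, $Z_T(\widehat y_k)=\Lambda_*^{1/2}(Y_{(k)}-\widehat y_k)$. Therefore, uniformly over these endpoints,
$$|Y_{(k)}-\widehat y_k|\le O_{\mathbb P}(T^{-1/4})\big(1+\min(|\widehat y_k|,|Y_{(k)}|)\big).\tag{A.3}$$
Also $E_T(y)=Z_T(\Gamma(y))+o_{\mathbb P}(1)$ uniformly over $|y|\le T^{1/3}$. This proves the last claim of the lemma, and shows that $E_T-Z_T\to0$ locally uniformly in probability.

*Step 2. The limit.* As $\Lambda_*$ is a rank statistic, it remains to show that $\mathbb E^*e^{iZ_T(f)}\to e^{-\sigma^2(f)/2}$ in probability for every $f$. By (A.2), a dense set of $f$ suffices. We take $f=\gamma+\kappa*\gamma$ with $\gamma\in C_c^\infty$, and apply Lemma A.2 with
$$c_k=\Lambda_*^{1/2}f_k,\qquad a_k=\Lambda_*^{-1/2}\gamma_k.$$

By (A.3), w.h.p. the step function $a$ vanishes outside a fixed compact set. Let $K_0$ index the gaps meeting $[-2\ln T,2\ln T]$. As $f$ and $\gamma$ are Lipschitz, $f_k-f(y)$ and $\gamma_k-\gamma(y)$ are $O_{\mathbb P}(T^{-1/5})$, uniformly over $k\in K_0$ and $y\in I_k$. Lemma A.4-(ii) then gives, uniformly on $K_0$,
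$$\Lambda_*^{-1/2}\rho_k=f(y)-\gamma(y)-\kappa*\gamma(y)+O_{\mathbb P}(T^{-0.15})=O_{\mathbb P}(T^{-0.15}).$$
Hence $\sum_{K_0}d_k^2\rho_k^2=O_{\mathbb P}(T^{-0.3}(\ln T)^2)$.

Outside $K_0$, w.h.p. $\rho_k=c_k$, by Lemma A.4-(i). By (A.3), these $c_k$ are w.h.p. unchanged when $f(u)$ is replaced by $f(u)\mathbb I(|u|>\ln T)$. So (A.2) shows that their contribution is $o_{\mathbb P}(1)$.

Finally, $\sum a_k^2c_k^2d_k^2\le C\max_Kd_k\to0$ and $V_T\to\langle\gamma,f\rangle=\sigma^2(f)$ in probability. □

Over long distances, $\mathrm{Id}+\kappa*$ acts as multiplication by 2.

**LEMMA A.7.** *Fix $n$ and $\eta\in(0,1/2)$, and let $1\le b_T\le\ln T$. Let the runs $J_1,\dots,J_n$ be rank statistics on which $\Lambda_k\ge T^\eta$, with $\int_{J_j}dy/\ell(y)=O_{\mathbb P}(b_T)$. Let $c=b_T^{-1/2}\sum_js_j\mathbb I_{J_j}$, where the $s_j$ are bounded rank statistics. Then*
$$\mathbb E^*e^{ic'\delta}=\exp\Big(-\frac14\int\frac{c^2(y)}{\ell(y)}dy\Big)+o_{\mathbb P}(1).$$

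**Proof.** Apply Lemma A.2 with $a_k=c_k/(2\Lambda_k)$. As $\rho$ is linear in $c$, it is enough to check the first condition for $c=\mathbb I_J$ with $J=J_j$.

By Lemma A.4, w.h.p. $\rho=0$ at distance more than $\ln T$ from the gaps of $J$, and elsewhere
$$\rho=\tfrac12(c-\kappa*c)+O(\varepsilon_T).$$
The function $c-\kappa*c$ is bounded, and is $O(\varepsilon_T)$ except within $\ln T$ of the two ends of $J$. Thus
$$\sum_kd_k^2\rho_k^2=\int d(y)\rho^2(y)dy\le C\varepsilon_T^2\ln T\int_J\frac{dy}{\ell(y)}+C(\ln T)^2T^{-\eta}=o_{\mathbb P}(1).$$
For the original $c$, the same lemma gives $\sum a_k^2c_k^2d_k^2=O_{\mathbb P}(T^{-2\eta}(\ln T)^2)$ and $V_T=\frac12(1+O(\varepsilon_T))\int c^2/\ell$. □

The last lemma collects consequences of classical results on Brownian motion.

**LEMMA A.8.** *Let $M=\max_{[0,1]}W$. Almost surely $\lambda$ is positive on $(\min_{[0,1]}W,M)$ and, as $h\downarrow0$,*
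$$\lambda(M-h)=h^{1+o(1)},\qquad\int_0^{M-h}\frac{du}{\lambda(u)}\sim\frac12\ln\frac1h.$$
*The symmetric statements hold at the minimum.*

**Proof.** Positivity follows from Ray (1963). Given the time of the maximum, the two pieces of $M-W$ seen from that time are independent Brownian meanders (Denisov, 1984). The law of a meander is equivalent to that of a three-dimensional Bessel process of the same duration (Imhof, 1984). By transience, the local times of the latter at small levels equal its total local times, which form a squared Bessel process of dimension 2 (Williams, 1974).

It is thus enough to prove the two asymptotics with $\lambda(M-h)$ replaced by $|B_4(h)|^2$, where $B_4$ is a four-dimensional Brownian motion. The first follows from the law of the iterated logarithm and the Dvoretzky-Erdős test. For the second, $e^t|B_4(e^{-t})|^2$ is stationary and ergodic with marginal $\chi_4^2$, and $\mathbb E[1/\chi^2_4]=1/2$. □

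### A.3. Proofs of main results

**A.3.1. Proof of Theorem 1.** We treat a sequence $H_T$, which includes the case $H_T=H$. Let $y_T=H_T^{-1}(x)$, so that $y_T\to y_0=G(x)$. Then $\Lambda_T(x)=\Lambda(y_T)=\Lambda_*(1+o_{\mathbb P}(1))$. W.h.p. $\Gamma(y_T)$ is finite, and integration by parts gives
$$\widehat m_T(x)-m(x)=\int\big[\Phi(y-y_T)-\Phi(\Gamma(y)-\Gamma(y_T))\big]dH_T(y).\tag{A.4}$$

For $y>T^{1/3}$, monotonicity and Lemma A.6 give $\Gamma(y)-\Gamma(y_T)\ge T^{1/3}/2$ w.h.p. Moreover $\Gamma=+\infty$ beyond $Y_{(T)}=O_{\mathbb P}(\sqrt T)$. By the growth condition, this region contributes at most $\exp(-T^{2/3}/8+O_{\mathbb P}(\sqrt T))$ to (A.4). The region $y<-T^{1/3}$ is symmetric.

For $|y|\le T^{1/3}$, the mean value theorem and Lemma A.6 show that $\Lambda_*^{1/2}$ times the bracket equals
$$\varphi\big(y-y_T+O_{\mathbb P}(T^{-1/4})(1+|y|)\big)\,\big(E_T(y)-E_T(y_T)\big),$$
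uniformly in $y$. This is bounded by $O_{\mathbb P}(1)(1+|y|)e^{-y^2/4}$, whose tail integrals against $dH_T$ are small uniformly in $T$. On compact intervals, $dH_T$ converges weakly to $dH$. Hence Lemma A.6 gives, jointly with $\Lambda_*/\sqrt T$,
$$\Lambda_*^{1/2}\big(\widehat m_T(x)-m(x)\big)\xrightarrow{d}Z(\psi),\qquad\psi=\int(1_y-1_{y_0})\,\varphi(y-y_0)\,dH(y),\tag{A.5}$$
where the integral converges in $L^2$. Plancherel's identity gives $\sigma^2(\psi)=\sigma^2(x;G)$, which is positive because $\psi>0$ on $(y_0,\infty)$.

Similarly $\sigma^2(x;\widehat G)=\sigma^2(\psi_T)$, where
$$\psi_T=\int(1_{\Gamma(y)}-1_{\Gamma(y_T)})\,\varphi(\Gamma(y)-\Gamma(y_T))\,dH_T(y),$$
the integral being over the set where $\Gamma$ is finite. Since $\|1_u-1_{u'}\|=|u-u'|^{1/2}$, the same splitting shows that $\|\psi_T-\psi\|\to0$ in probability. □

**A.3.2. Proof of Theorem 2.** The upper bound follows from Theorem 1 for sequences $H_T$. The lower bound takes two steps.

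*Step 1. A mixed normal submodel.* Take a nonzero $\gamma\in C_c^\infty$ and put $u(y)=\int_0^y\gamma$. For $e=\vartheta T^{-1/4}$, let $\mathbb P_\vartheta$ correspond to $H\circ(\mathrm{id}+eu)^{-1}$. For bounded $\vartheta$ and large $T$, this transformation is in $\mathcal V(H;\epsilon)$.

Write $Y_t=G(X_t)$, $g_t=Y_t-Y_{t-1}$ and $D_t=u(Y_t)-u(Y_{t-1})$. Under $\mathbb P_\vartheta$, $Y'_t=Y_t+eu(Y_t)$ is the Gaussian walk, so
$$\ln\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\sum_{t=1}^T\Big[\ln(1+e\gamma(Y_t))-eg_tD_t-\frac{e^2D_t^2}2\Big].\tag{A.6}$$
Under $\mathbb P_0$, the $\zeta_t=\gamma(Y_t)-g_tD_t$ are martingale differences, by Gaussian integration by parts. The conditional mean of $\zeta_t^2+D_t^2+\gamma^2(Y_t)$ is a bounded integrable function of $Y_{t-1}$, so the expectations of these terms sum to $O(\sqrt T)$. In particular $\Delta_T=T^{-1/4}\sum\zeta_t$ is tight.

The ratio limit theorem for the Harris chain $(\omega_t)$ (Meyn and Tweedie, 1993, Theorem 17.3.2) gives
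$$\frac{\sum_t(\gamma^2(Y_t)+D_t^2)}{\ell(0)}\xrightarrow{\mathbb P}\mathcal E(\gamma)=\langle\gamma,\gamma+\kappa*\gamma\rangle.$$
Thus (A.6) equals $\vartheta\Delta_T-\vartheta^2\mathcal I_T/2+o_{\mathbb P}(1)$, uniformly over bounded $\vartheta$, where $\mathcal I_T=\mathcal E(\gamma)\Lambda_*/\sqrt T$.

Now write $Y_t=Y_t'+e\widetilde u(Y_t')$. The derivative of $\widetilde u$ is bounded with bounded support, uniformly for small $e$. Formula (A.6) with $(\widetilde u,Y')$ gives $\ln(d\mathbb P_0/d\mathbb P_\vartheta)$, and its linear term is centered under $\mathbb P_\vartheta$. Hence
$$\mathbb E_\vartheta\ln(d\mathbb P_\vartheta/d\mathbb P_0)\le Ce^2\sqrt T=C\vartheta^2,$$
so the likelihood ratios are uniformly integrable under $\mathbb P_0$.

The rank statistic $\mathcal I_T$ has the same law under every $\mathbb P_\vartheta$. Any limit in distribution $(\Delta,\mathcal I)$ of $(\Delta_T,\mathcal I_T)$ therefore satisfies $\mathbb E[e^{\vartheta\Delta-\vartheta^2\mathcal I/2}|\mathcal I]=1$ for all $\vartheta$. So $\Delta$ is $\mathcal N(0,\mathcal I)$ given $\mathcal I$. The submodel is locally asymptotically mixed normal, with information $\mathcal I=\mathcal E(\gamma)\lambda(0)>0$.

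*Step 2. The bound.* In such a model, for any loss satisfying Assumption W,
$$\lim_{b\to\infty}\liminf_{T\to\infty}\inf_{\widetilde\vartheta}\sup_{|\vartheta|\le b}\mathbb E_\vartheta w(|\widetilde\vartheta-\vartheta|)\ge\mathbb E\,w(|N|/\sqrt{\mathcal I}),$$
see Jeganathan (1983) and Le Cam and Yang (2000, Chapter 6). As in (A.4), the regression function under $\mathbb P_\vartheta$ satisfies
$$m_\vartheta(x)-m_0(x)=\int\big[\Phi(y-y_0)-\Phi(y-y_0+e(u(y)-u(y_0)))\big]dH(y)=-e\langle\psi,\gamma\rangle+O(e^2),$$
with $\psi$ as in (A.5). The lower limit in Theorem 2 is thus at least
$$\mathbb E\,w\Big(|\langle\psi,\gamma\rangle|\,|N|\big/\sqrt{\mathcal E(\gamma)\lambda(0)}\Big).$$
To conclude, observe that $\sup_\gamma\langle\psi,\gamma\rangle^2/\mathcal E(\gamma)=\sigma^2(\psi)$. □

**A.3.3. Proof of Theorem 3.** *Step 1. The moment bound.* Up to its sign, $Y_t-\widehat Y_t$ is the sum of the $\delta_k$ over the gaps between $0$ and $Y_t$. Lemma A.1-(iii), and Lemma A.5 with $\epsilon=T^{-1/2}$, give
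$$\mathbb E\max_t|Y_t-\widehat Y_t|^2\le C\,\mathbb E\sum_kd_k^2\le C\ln T.$$

*Step 2. Part (i).* Given $s_1,\dots,s_n$, let $J_j$ index the gaps between $0$ and $Y_{[s_jT]}$ if $\Lambda_k\ge T^{1/4}$ on all of them, and let $J_j$ be empty otherwise. Almost surely, $0$ and the $W(s_j)$ are interior to the range of $W$. By Lemmas A.8 and A.4-(i), the first case occurs w.h.p.

Apply Lemma A.7 with $b_T=1$. The conditional characteristic function of the errors converges in probability to that of a centered normal vector with covariances
$$\frac12\int\frac{1_{W(s_i)}(u)\,1_{W(s_j)}(u)}{\lambda(u)}\,du.$$
These are the covariances of the $\beta(A(W(s_j)))$ given $W$. By Step 1, $W$ is the uniform limit in probability of the rank statistics $T^{-1/2}\widehat Y_{[T\cdot]}$. This gives the joint convergence.

*Step 3. The extremes.* Fix $n\ge2$. For $s=j/n$ with $0<j<n$, let $J(s)$ be the maximal run starting at $r_0+1$ on which $\Lambda_k\ge T^{(1-s)/2}$. By Lemma A.8, for small $\epsilon>0$ and $T$ large,
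$$\ell(y)\ge T^{(1-s+\epsilon)/2}\quad\text{for }0\le y/\sqrt T\le M-T^{-s/2+\epsilon},$$
$$\ell(y)\le T^{(1-s-\epsilon)/2}\quad\text{for }y/\sqrt T\ge M-T^{-s/2-\epsilon}.$$
By Lemma A.4-(i), w.h.p. the top of $J(s)$ lies between these two levels. Lemma A.8 then gives
$$\int_{J(s)}\frac{dy}{\ell(y)}=\Big(\frac s4+o_{\mathbb P}(1)\Big)\ln T.\tag{A.7}$$
Define $J(-s)$ in the same way, downwards from $r_0$, and set $J(0)=\emptyset$. Put
$$\beta_T(s)=\mathrm{sgn}(s)\sqrt{8/\ln T}\sum_{k\in J(s)}\delta_k.$$
Each $\beta_T(s)$ is the normalized error at a date which is a rank statistic. By (A.7) and Lemma A.7 with $b_T=\ln T$, the conditional law of $(\beta_T(j/n))_{|j|<n}$ converges in probability to the law of $(\beta(j/n))_{|j|<n}$.

*Step 4. Oscillations.* By symmetry, consider the indices above $r_0$. Let $K_j=J(j/n)\setminus J((j-1)/n)$ for $0<j<n$, and let $K_n$ contain the remaining ones.

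For $j<n$, (A.7) gives $\sum_{K_j}d_k/\Lambda_k\le(\ln T)/n$ w.h.p. By Lemma A.4-(iii) and (A.1), w.h.p.
$$\sum_{K_j}\widehat d_k^{\,2}\le C\,\mathbb E^*\sum_{K_j}\frac{d_k}{\Lambda_k}\le\frac{C\ln T}n.$$

The gaps of $K_n$ have total length at most $T^{1/n}$ w.h.p., by Step 3. In that case $\sum_{K_n}d_k^2\le1+\sum_kd_k^2\,\mathbb I(d_k>T^{-1/n})$. Lemma A.5, the Markov inequality and (A.1) yield
$$\limsup_{T\to\infty}\mathbb P\Big(\sum_{K_n}\widehat d_k^{\,2}>\frac{C\ln T}{\sqrt n}\Big)\le\frac C{\sqrt n}.$$

By Lemma A.1-(iii), the probability that $|\sum_{J'}\delta_k|>\epsilon\sqrt{\ln T}$ for some run $J'$ inside some $K_j$ has upper limit at most $C/(n\epsilon^4)+C/\sqrt n$. The normalized maximal error is therefore approximated in probability by $\max_{|j|<n}|\beta_T(j/n)|$, as $T\to\infty$ and then $n\to\infty$. Step 3 and the continuity of $\beta$ complete the proof. □

**A.3.4. Proof of Theorem 4.** The risks of the scores do not depend on $H$, and Theorem 3 gives their limits. For the lower bounds, Proposition 1 allows us to assume that $\widetilde Y$ is a rank statistic.

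The normalized maximal error is then at least $\max_{|j|<n}|\beta_T(j/n)-b_j|$ for some rank statistics $b_j$. The conditional convergence in Step 3 above holds in the bounded Lipschitz metric, hence uniformly over shifts $(b_j)$. By Anderson's inequality, a shift cannot increase the probability that a centered Gaussian vector lies in a symmetric convex set. Therefore
$$\mathbb E^*w\Big(\max_j|\beta_T(j/n)-b_j|\Big)\ge\mathbb E\,w\Big(\max_j|\beta(j/n)|\Big)-o_{\mathbb P}(1),$$
with a remainder independent of $\widetilde Y$. Take expectations, and let $T\to\infty$ and then $n\to\infty$. The bound at date $T$ follows in the same way from Step 2. □

## APPENDIX B: PROOF OF PROPOSITION 1

Ramsey's theorem was used to enforce order invariance by Moran, Snir and Manber (1985). See Yu and Chow (1991) for a related minimax result under the monotone group.

A rank statistic has the same risk for all $H$. So it suffices, given an estimator $\widetilde Y$ and $\epsilon>0$, to find an $H$ at which its risk is at least that of a rank statistic minus $C\epsilon$. Here $T$ is fixed, and $C$ depends only on $T$ and $\Psi$.

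Write $Y_t=h(i_t+U_t)$, with $i_t$ an integer and $U_t\in[-1/2,1/2)$. Let $U'_0=0$, and let $U_1',\dots,U_T'$ be i.i.d. uniform on this interval and independent of $Y$. Since $(Y_1,\dots,Y_T)$ has a continuous density, we can choose $h\le\epsilon$ and then an integer $k$ such that:

- the laws of $(i,U)$ and $(i,U')$ are within $\epsilon$ in total variation;
- with probability at least $1-\epsilon$, $i$ belongs to the finite set $\mathcal J$ of vectors with distinct integer entries in $[-k,k]$.

For a set of positive integers $\nu=\{\nu_0<\dots<\nu_T\}$ and $j\in\mathcal J$, define
$$q(\nu,j)=\mathbb E\Big[\Psi\big(\widetilde Y((\nu_{r_t}+U_t)_{t\le T})-Y\big)\,\mathbb I(i=j)\Big].$$
Rounding the bounded vector $q(\nu,\cdot)$ colors the sets $\nu$ with finitely many colors. Ramsey's theorem gives an infinite set $\mathcal S$ of integers such that $|q(\nu,j)-q(\nu',j)|\le\epsilon/\#\mathcal J$ for all $\nu,\nu'\subset\mathcal S$ and all $j$.

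Pick $n_{-k}<\dots<n_k$ in $\mathcal S$. Choose a piecewise linear $H\in\mathcal H$ with $H(h(p+u))=n_p+u$ for integers $|p|\le k$ and $|u|\le1/2-\epsilon'$. For $\epsilon'$ small, $X_t=n_{i_t}+U_t$ for all $t$ with probability at least $1-2\epsilon$. Hence, for any fixed $\nu\subset\mathcal S$, the risk at $H$ is at least
$$\sum_{j\in\mathcal J}q(\{n_{j_0},\dots,n_{j_T}\},j)-C\epsilon\ \ge\ \mathbb E\,\Psi\big(\widetilde Y((\nu_{r_t}+U_t)_{t\le T})-Y\big)-C\epsilon.$$

In the last expectation, replace $Y$ by $hi$, then $U$ by $U'$, and then $hi$ by $Y$. Each replacement costs at most $C\epsilon$, since $\Psi$ is bounded and Lipschitz and the ranks are determined by $i$ on $\mathcal J$. Given $U'$, the resulting estimator is a rank statistic. □

## REFERENCES

- BORODIN, A.N. (1986). On the character of convergence to Brownian local time I, II. *Probability Theory and Related Fields* **72**.
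- BREITUNG, J. and C. GOURIÉROUX (1997). Rank tests for unit roots. *Journal of Econometrics* **81**, 7–27.
- CARBERY, A. and J. WRIGHT (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8**, 233–248.
- CHEN, X., W.B. WU and Y. YI (2009). Efficient estimation of copula-based semiparametric Markov models. *The Annals of Statistics* **37**, 4214–4253.
- CHEN, X., Z. XIAO and B. WANG (2020). Copula-based time series with filtered nonstationarity. Cowles Foundation discussion paper 2242R.
- DELATTRE, S. and S. GAÏFFAS (2011). Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications* **121**, 2899–2924.
- DENISOV, I.V. (1984). A random walk and a Wiener process near a maximum. *Theory of Probability and its Applications* **28**, 821–824.
- DENONCOURT, H. (2019). Ordinal pattern probabilities for symmetric random walks. arXiv:1907.07172.
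- GLYNN, P.W. and D. ORMONEIT (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics and Probability Letters* **56**, 143–146.
- GRANGER, C.W.J. and J. HALLMAN (1991). Nonlinear transformations of integrated time series. *Journal of Time Series Analysis* **12**, 207–224.
- GUERRE, E. (2004). Design-adaptive pointwise nonparametric regression estimation for recurrent Markov time series. Working paper, LSTA-Université Paris 6 and CREST.
- HOFF, P.D. (2007). Extending the rank likelihood for semiparametric copula estimation. *The Annals of Applied Statistics* **1**, 265–283.
- IMHOF, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *Journal of Applied Probability* **21**, 500–510.
- JEGANATHAN, P. (1983). Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. *Sankhyā A* **45**, 66–87.
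- JOHANSSON, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Mathematical Journal* **91**, 151–204.
- KARLSEN, H.A. and D. TJØSTHEIM (2001). Nonparametric estimation in null recurrent time series. *The Annals of Statistics* **29**, 372–416.
- KLARTAG, B. (2013). Poincaré inequalities and moment maps. *Annales de la Faculté des Sciences de Toulouse* **22**, 1–41.
- LE CAM, L. and G.L. YANG (2000). *Asymptotics in statistics: some basic concepts*. Second edition, Springer-Verlag.
- MEYN, S.P. and R.L. TWEEDIE (1993). *Markov chains and stochastic stability*. Springer-Verlag.
- MORAN, S., M. SNIR and U. MANBER (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* **32**, 938–949.
- MÓRICZ, F. (1976). Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **35**, 299–314.
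- PITMAN, J. and W. TANG (2020). Extreme order statistics of random walks. arXiv:2007.13991.
- RAY, D. (1963). Sojourn times of diffusion processes. *Illinois Journal of Mathematics* **7**, 615–630.
- SCHEHR, G. and S.N. MAJUMDAR (2012). Universal order statistics of random walks. *Physical Review Letters* **108**, 040601.
- WILLIAMS, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions I. *Proceedings of the London Mathematical Society* **28**, 738–768.
- YU, Q. and M.S. CHOW (1991). Minimaxity of the empirical distribution function in invariant estimation. *The Annals of Statistics* **19**, 935–951.
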